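# THE EXACT RESTRICTED ISOMETRY THRESHOLD OF ℓ_{1-2} MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every sparsity $s\ge2$ and every order $k\ge2$, we determine exactly which bounds on the restricted isometry constant $\delta_k$ guarantee recovery of all $s$-sparse vectors by minimizing the difference of the $\ell_1$ and $\ell_2$ norms. For $k>4s/3$ the threshold is an explicit minimum over two families of two-level vectors, and we also decide whether recovery holds at the threshold itself. For $k\ge2s$ the threshold is rational. For instance, the optimal conditions are $\delta_4\le14/17$ for $s=2$ and $\delta_6\le57/73$ for $s=3$. Below the threshold we prove stable recovery of arbitrary signals from noisy data, with explicit constants that do not depend on the size of the matrix.

**Key words.** ℓ_{1-2} minimization, compressed sensing, restricted isometry property, sharp threshold, stable recovery

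**AMS subject classifications.** 90C26, 94A12

## 1. Introduction

Compressed sensing seeks an $s$-sparse vector $\bar x\in\mathbb R^n$ from data $b=A\bar x$, where $A$ has fewer rows than columns. The standard decoder is basis pursuit (BP),

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=b,\tag{1.1}$$

and its standard analysis uses the restricted isometry property (RIP) of Candès and Tao [4]. Cai and Zhang [3] (for $k\ge4s/3$) and Zhang and Li [13] (for $k<4s/3$) proved that every $s$-sparse vector is the unique solution of (1.1) when

$$\delta_k<\frac{k}{4s-k}\quad(2\le k\le4s/3),\qquad\text{or}\qquad\delta_k<\sqrt{1-s/k}\quad(k\ge4s/3).\tag{1.2}$$

These bounds are optimal as functions of $k/s$. They were recently extended to the lasso in [14].

A popular non-convex alternative, going back to Esser, Lou and Xin [6], is ℓ_{1-2} minimization:

$$\min_x\ R(x):=\|x\|_1-\|x\|_2\quad\text{subject to}\quad Ax=b.\tag{1.3}$$

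Yin, Lou, He and Xin [12, Theorem 2.1] proved exact recovery by (1.3) under the condition

$$\delta_{3s}+a(s)\delta_{4s}<a(s)-1,\qquad a(s)=\Big(\frac{\sqrt{3s}-1}{\sqrt s+1}\Big)^2.\tag{1.4}$$

This requires $s\ge8$ and forces $\delta_{4s}<2/3$. Ge, Chen and Ng [7] sharpened the analysis by means of a sparse representation adapted to $R$, and related models are treated in [8, 9]. Bi and Tang [2] characterized recovery by null space conditions. The weakest published RIP condition that we know follows from Tran and Webster [11]. They showed that (1.3) recovers all $s$-sparse vectors whenever BP does, so (1.2) suffices for (1.3). This settles the orders $k\le4s/3$, but it does not identify the threshold at any higher order.

Here we find the threshold for every pair $(k,s)$, endpoint included (Theorem 3.1). For $k\ge2s$, the optimal condition is

$$\delta_k\le\min_{X\in\mathbb Z,\ X>k-s}\ \frac{X^2+(s-1)(k-s+1)}{X^2+(s-1)(2X-k+s+1)}.\tag{1.5}$$

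For $4s/3<k<2s$, a second family of obstructions can be decisive. At every order $k>4s/3$ our condition is strictly weaker than (1.2), and no weaker bound on $\delta_k$ is sufficient.

As in [3], we average the RIP over sparse vectors. To obtain the exact value, the argument must also exploit the fact that a vector has an integer number of nonzero entries. We achieve this by rounding two vectors simultaneously, which gives a new inequality for kernel vectors (Proposition 2.1).

Section 2 describes the directions along which (1.3) can fail and proves that inequality. Section 3 contains the exact and stable recovery theorems and evaluates the threshold. Section 4 concludes.

**Notations.** A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $x^*$ for the nonincreasing rearrangement of $(|x_i|)$, $x_S$ for the vector equal to $x$ on $S$ and zero elsewhere, and $\mathbf 1_N$ for the vector of $N$ ones. Entries beyond the length of a vector are read as zero, and $t_+=\max\{t,0\}$. Throughout, $n>s\ge2$. The case $s=1$ is trivial, since $R$ vanishes exactly on the 1-sparse vectors.

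## 2. Theory of Kernel Vectors

### 2.1. Preliminaries

**Definition 2.1.** *The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$ for all $k$-sparse $x$.*

Recall that BP recovers all $s$-sparse vectors if and only if $A$ has the null space property

$$\sum_{i\le s}h_i^*<\sum_{i>s}h_i^*\qquad\text{for all }h\in\ker(A)\setminus\{\mathbf 0\}.\tag{2.1}$$

**Definition 2.2.** *For $N\ge1$ let*

$$g_{s-1}(N)=\frac{N-1}{s-1},\qquad g_s(N)=\frac{N-\sqrt N}{s-\sqrt s}.$$

*For $k>4s/3$ and $p\in\{s-1,s\}$, put*

$$\rho_p=\min_{N\in\mathbb Z,\ N\ge s}\ \frac{p\,g_p(N)^2+k-p}{p\,g_p(N)^2+N},\qquad d_p=\frac{\rho_p}{2-\rho_p},\qquad\delta^*=\min\{d_{s-1},d_s\}.\tag{2.2}$$

*For $2\le k\le4s/3$, put $\delta^*=k/(4s-k)$.*

The quotient in (2.2) is below 1 exactly when $N>k-p$, and it tends to 1 as $N\to\infty$. Hence the minimum is attained at some $N>k-p$, and $0<d_p<1$. The choice $N=s$ gives $\rho_s\le k/(2s)$.

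Each $g_p$ is convex and strictly increasing, with $g_p(1)=0$ and $g_p(s)=1$. Once $p$ is fixed, we write

$$q=k-p,\qquad\beta_N=1/g_p(N).$$

The following elementary facts are proved in the appendix.

**Lemma 2.1.**

(a) *$R(x)$ depends only on $x^*$ and is nondecreasing in each $|x_i|$. Moreover, $|R(x)-R(y)|\le\|x-y\|_1$.*

(b) *If $x_iy_i\ge0$ for all $i$, then $R(x+y)\ge R(x)+R(y)$.*

(c) *If $v=v^*$, then $R(v)\ge\sum_{N\ge1}(v_N-v_{N+1})(N-\sqrt N)$.*

### 2.2. Descent directions

The two values of $p$ correspond to two ways in which recovery can fail. Either the signal is exchanged for a vector with disjoint support, or it has one very large entry, on which $R$ puts almost no weight. The next lemma is a null space statement of the kind studied in [2], in the form that we need.

**Lemma 2.2.** *Let $\bar x$ be $s$-sparse, $h\ne\mathbf 0$, and $R(\bar x+h)\le R(\bar x)$. Then there are $p\in\{s-1,s\}$ and a positive multiple $(u,v)$ of $h^*$, with $u\in\mathbb R^p$, such that*

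$$\sum_{N\ge1}(v_N-v_{N+1})\,g_p(N)\le1.\tag{2.3}$$

*In addition, $\|u\|_1=s$ if $p=s$, and $\|u\|_1>s-1$ if $p=s-1$.*

*Proof.* Take $S\supseteq\operatorname{supp}(\bar x)$ with $|S|=s$. Let $a$, $c$, $y$ be the entrywise moduli of $h_S$, $h_{S^c}$, $(\bar x+h)_S$. Let $a_0=\min_{i\in S}a_i$, and let $a'$ be $a$ with one such minimal entry deleted. Put $r=\|y\|_2$. Since $\langle y,a\rangle\ge a_0r$, we have $\|y+a\|_2^2\ge(r+a_0)^2+\|a'\|_2^2$. Lemma 2.1(a) gives $R(y+c)\le R(\bar x)\le R(y+a)$, and therefore

$$\|c\|_1-\|a\|_1\le\varphi(r):=\sqrt{r^2+\|c\|_2^2}-\sqrt{(r+a_0)^2+\|a'\|_2^2}.$$

Note also that $c_i^*\ge h^*_{s+i}$ and $a_i^*\le h_i^*$ for all $i$.

Suppose that $\varphi(r)\le\varphi(0)$. Then $R(c)\le R(a)$. Writing $h^*=(u,v)$ with $u\in\mathbb R^s$, we obtain

$$R(v)\le R(c)\le R(a)\le(1-s^{-1/2})\|u\|_1.$$

Scale so that $\|u\|_1=s$. Lemma 2.1(c) now gives (2.3) with $p=s$.

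Suppose instead that $\varphi(r)>\varphi(0)$. For $\zeta>0$, the sign of $\varphi'(\zeta)$ is that of $\|a'\|_2-(1+a_0/\zeta)\|c\|_2$, which is nondecreasing in $\zeta$. Thus $\varphi'>0$ on $[r,\infty)$, and $\varphi(r)<\lim_{\zeta\to\infty}\varphi(\zeta)=-a_0$. It follows that $\|c\|_1<\|a'\|_1$. Writing $h^*=(u,v)$ with $u\in\mathbb R^{s-1}$, we get

$$\sum_N(v_N-v_{N+1})(N-1)=\sum_{i\ge2}v_i\le\|c\|_1<\|u\|_1.$$

Scale so that $s-1$ lies strictly between the two ends. □

For $v=v^*$ and $t\ge0$, define

$$\Phi(t)=\sum_{i\ge1}\min\{v_i,t\},\qquad\Phi_1(t)=t+\sum_{i\ge2}\min\{v_i,t\}.$$

**Lemma 2.3.** *Fix $p\in\{s-1,s\}$ and an integer $j\ge s$. Define $L_j,\nu_j$ by $\nu_j+L_jg_p(N)=N$ for $N=j,j+1$. Then $L_j>0$, $\nu_j\ge1$ and $j-\nu_j>3/4$. If $v=v^*$ satisfies (2.3), then*

$$\Phi(t)\le L_j+\nu_j\min\{v_1,t\},\qquad\Phi_1(t)\le L_j+\nu_jt.\tag{2.4}$$

*Proof.* We have $L_j=1/(g_p(j+1)-g_p(j))>0$. By convexity, $N\le\nu_j+L_jg_p(N)$ for all integers $N\ge1$. Taking $N=1$ gives $\nu_j\ge1$.

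For $p=s-1$ we have $L_j=s-1$ and $\nu_j=1$, so $j-\nu_j\ge1$. For $p=s$,

$$j-\nu_j=\frac{j-\sqrt j}{1+\sqrt j-\sqrt{j+1}},$$

which exceeds $0.85$ for $j=2$ and exceeds $j-\sqrt j>1$ for $j\ge3$.

The numbers $\lambda_N=\min\{v_N,t\}-\min\{v_{N+1},t\}$ lie in $[0,v_N-v_{N+1}]$ and sum to $\min\{v_1,t\}$. Hence $\Phi(t)=\sum_N\lambda_NN\le\nu_j\min\{v_1,t\}+L_j$. The second bound follows from $\Phi_1(t)=\Phi(t)+t-\min\{v_1,t\}$ and $\nu_j\ge1$. □

### 2.3. Consequences of the RIP

In this subsection $p,q\ge1$ are integers with $p+q=k\ge3$, and $\delta_k\le\delta$ with $0<\delta<1$. Set

$$\rho=\frac{2\delta}{1+\delta},\qquad D(x)=\|x\|_2^2-\frac{\|Ax\|_2^2}{1+\delta}.$$

The quadratic form $D$ satisfies

$$0\le D(x)\le\rho\|x\|_2^2\qquad\text{for all $k$-sparse }x.\tag{2.5}$$

The upper bound is strict if $\delta_k<\delta$ and $x\neq\mathbf 0$. The next proof uses two-coordinate moves, as in pipage rounding [1].

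**Lemma 2.4.** *Let $y_0\ne\mathbf 0$ and $z_0$ be $p$-sparse. Let $a_i$ be finitely many 1-sparse vectors such that $y_0$ and the $a_i$ have pairwise disjoint supports. Let $\pi_i\in[0,1]$ and $\pi_i'\ge0$, with $\sum_i\pi_i\le q$.*

*Assume that $\pi_i'\le\pi_i$ for all $i$, with at most one exception $i=j$. If there is an exception, assume that $(1-\rho)\pi_j'\le\pi_j$ and that some index $i_0$ has $\pi_{i_0}=\rho$ and $\pi'_{i_0}=0$. Then $y=y_0+\sum\pi_ia_i$ and $z=z_0+\sum\pi_i'a_i$ satisfy*

$$E:=D(y)-D(z)-\rho\sum_i\pi_i\|a_i\|_2^2\le\rho\|y_0\|_2^2.$$

*The inequality is strict if $\delta_k<\delta$.*

*Proof.* By adding indices with $a_i=\mathbf 0$ and $\pi_i'=0$, we may assume $\sum\pi_i=q$. Call a non-exceptional index $i$ *active* if $\pi_i'>0$ and $\pi_i<1$.

If $i\neq l$ are both active, add $\varepsilon$ to $\pi_i,\pi_i'$ and subtract $\varepsilon$ from $\pi_l,\pi_l'$. The hypotheses are preserved for

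$$-\min\{\pi_i',1-\pi_l\}\le\varepsilon\le\min\{\pi_l',1-\pi_i\}.$$

Both $y$ and $z$ move by $\varepsilon(a_i-a_l)$, so $E$ is affine in $\varepsilon$. At one of the endpoints $E$ has not decreased, and there are fewer active indices. We may thus assume that at most one index, say $l$, is active.

Suppose first that $\pi'$ has at most $q$ nonzero entries. Then $D(z)\ge0$, so $E\le D(y)-\rho\sum\pi_i\|a_i\|_2^2$. This upper bound is convex under transfers of mass between two entries of $\pi$, because $D(a_i-a_{i'})\ge0$. As $q$ is an integer, such transfers turn $\pi$ into a 0–1 vector without decreasing the bound. Then $y$ is nonzero and $k$-sparse, and (2.5) gives the claim.

Suppose now that $\pi'$ has more than $q$ nonzero entries. Let $F$ be the set of non-exceptional indices with $\pi_i=1$. Outside $F$, only an active or exceptional index can have $\pi_i'>0$, and each such index has $\pi_i>0$. Hence both $l$ and $j$ exist, and $|F|=q-1$. The $\pi_i$ with $i\notin F$ sum to 1, and the presence of $i_0$ gives

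$$\omega:=\pi_j+\pi_l\le1-\rho.$$

Put $w=a_j-a_l$. The vectors $z+\pi_l'w$ and $z-\pi_j'w$ are $k$-sparse. Averaging $D$ over them with weights proportional to $\pi_j'$ and $\pi_l'$ yields

$$-D(z)\le\pi_j'\pi_l'D(w)\le\frac{\pi_j\pi_l}{\omega}D(w).\tag{2.6}$$

For $i\notin F$, the vector $y^{(i)}=y_0+\sum_{i'\in F}a_{i'}+a_i$ is nonzero and $k$-sparse. Since $y=\sum_{i\notin F}\pi_iy^{(i)}$,

$$\sum_{i\notin F}\pi_iD(y^{(i)})-D(y)=\sum_{i<i',\ i,i'\notin F}\pi_i\pi_{i'}D(a_i-a_{i'}).\tag{2.7}$$

Every term on the right is nonnegative. Because $k\ge3$, each $i\ne j,l$ satisfies

$$\pi_jD(a_j-a_i)+\pi_lD(a_l-a_i)=\frac{\pi_j\pi_l}{\omega}D(w)+\omega D\Big(\frac{\pi_ja_j+\pi_la_l}{\omega}-a_i\Big)\ge\frac{\pi_j\pi_l}{\omega}D(w).$$

So (2.7) is at least $\pi_j\pi_l\big(1+\frac{1-\omega}{\omega}\big)D(w)=\frac{\pi_j\pi_l}{\omega}D(w)$. Together with (2.6), this gives $D(y)-D(z)\le\sum_{i\notin F}\pi_iD(y^{(i)})$. Applying (2.5) to each $y^{(i)}$ proves the claim. □

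The next result is our main tool. The last term in part (b) is what allows us to reach the exact threshold.

**Proposition 2.1.** *Let $h=(u,v)\in\ker(A)$, where $u\in\mathbb R^p\setminus\{\mathbf 0\}$ and $v=v^*$. Then*

$$(1-\rho)\|u\|_2^2\le\max_{t\ge0}\Psi(t)\tag{2.8}$$

*for each of the following functions:*

(a) $\Psi(t)=\rho t\Phi(t)-qt^2$;

(b) $\Psi(t)=\rho t\Phi_1(t)-qt^2-\rho\delta\gamma(t-\gamma)_+$, *where $\gamma=\sum_{i\in J}v_i$ and $J$ is any index set with $1\notin J$.*

*The inequality is strict if $\delta_k<\delta$.*

*Proof.* All indices, including those in $J$, are restricted to $\operatorname{supp}(v)$. Regard $u$ as a vector in $\mathbb R^n$, and write $h=u+\sum v_ie_i$ with coordinate vectors $e_i$.

*Step 1: a general inequality.* Suppose that $\pi,\pi'$ satisfy the hypotheses of Lemma 2.4, and that numbers $\alpha_i,\theta_i$ satisfy

$$\alpha_i\pi_i=\tfrac\rho2(1+\theta_i)v_i,\qquad\alpha_i\pi_i'=\tfrac\rho2(1-\theta_i)v_i.$$

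Take $y_0=u$, $z_0=(\rho-1)u$ and $a_i=\alpha_ie_i$. Then $y+z=\rho h$ and

$$y-z=f:=(2-\rho)u+\rho\sum_i\theta_iv_ie_i.$$

Hence $D(y)-D(z)=\rho\langle f,h\rangle-\rho\langle Af,Ah\rangle/(1+\delta)$, and Lemma 2.4 gives

$$(1-\rho)\|u\|_2^2\le\frac{\langle Af,Ah\rangle}{1+\delta}+\sum_i\big(\alpha_i^2\pi_i-\rho\theta_iv_i^2\big).\tag{2.9}$$

This is strict if $\delta_k<\delta$. It uses neither $Ah=\mathbf 0$ nor the ordering of $v$.

*Step 2: choice of $t$.* If $\rho\,|\operatorname{supp}(v)|\le q$, we could take $\theta_i=1$, $\alpha_i=v_i$, $\pi_i=\rho$, $\pi_i'=0$ in (2.9), which would force $u=\mathbf 0$. So $\rho\,|\operatorname{supp}(v)|>q$, and $\Psi(t)>0$ for small $t>0$. Also $\Psi(t)\to-\infty$ as $t\to\infty$, since $q>\rho$. Fix a maximizer $t>0$.

Put $\tilde v_i=v_i$, except that $\tilde v_1=\infty$ in case (b). In case (a), put $J=\emptyset$ and $\gamma=0$. With $c_i=\min\{\tilde v_i,t\}$, both cases read

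$$\Psi(t)=\rho t\sum_ic_i-qt^2-\rho\delta\gamma(t-\gamma)_+.$$

Some convex combination of the two one-sided derivatives of $\Psi$ vanishes at $t$. Therefore there are $\xi_i\in[0,1]$ and $\eta\in[0,\delta]$ such that

$$\rho\sum_i(1+\xi_i)c_i-\rho\eta\gamma=2qt,\qquad
\xi_i=\begin{cases}1&\text{if }\tilde v_i>t,\\0&\text{if }\tilde v_i<t,\end{cases}\qquad
\eta=\begin{cases}\delta&\text{if }\gamma<t,\\0&\text{if }\gamma>t.\end{cases}\tag{2.10}$$

If $\eta>0$, then $\gamma\le t$, so $c_i=v_i$ for $i\in J$.

*Step 3: the case $\eta=0$ or $|J|\le1$.* Put $\theta_i=\xi_i-\eta$ for $i\in J$ and $\theta_i=\xi_i$ otherwise. Choose

$$\pi_i=\frac{\rho(1+\theta_i)c_i}{2t},\qquad\pi_i'=\frac{\rho(1-\theta_i)c_i}{2t},\qquad\alpha_i=\frac{tv_i}{c_i}.$$

Then $0\le\pi_i\le\rho$, $\pi_i'\ge0$, and $\sum\pi_i=q$ by (2.10). At most one index $j$ has $\theta_j<0$. If it exists, we are in case (b), so $\pi_1=\rho$ and $\pi_1'=0$. Moreover $\pi_j/\pi_j'\ge(1-\delta)/(1+\delta)=1-\rho$. Thus (2.9) applies.

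For each $i$, either $c_i=v_i$, or $c_i=t$ and $\theta_i=1$. In both cases, substitution gives

$$\alpha_i^2\pi_i-\rho\theta_iv_i^2=\rho tc_i-t^2\pi_i+\rho\theta_ic_i(t-c_i).$$

As $\xi_i(t-c_i)=0$, these terms sum to $\rho t\sum c_i-qt^2-\rho\eta\gamma(t-\gamma)=\Psi(t)$. Hence

$$(1-\rho)\|u\|_2^2\le\frac{\langle Af,Ah\rangle}{1+\delta}+\Psi(t).\tag{2.11}$$

The derivation of (2.11) used only (2.9) and (2.10). Since $Ah=\mathbf 0$, it gives (2.8).

*Step 4: the case $\eta>0$ and $|J|\ge2$.* Now $v_i<t$ and $\xi_i=0$ for $i\in J$. For $j\in J$, put

$$w_j=\gamma e_j-\sum_{i\in J}v_ie_i,\qquad h^{(j)}=h+w_j.$$

Thus $h^{(j)}$ collects all the mass of $J$ at the index $j$. Replacing $(h,J)$ by $(h^{(j)},\{j\})$ preserves (2.10) and the value $\Psi(t)$. So (2.11) holds for $h^{(j)}$, with a vector $f^{(j)}=f_0-\rho\eta w_j$ in which $f_0$ does not depend on $j$.

Average these inequalities with weights $v_j/\gamma$. Since $Ah^{(j)}=Aw_j$ and $\sum_{j\in J}v_jw_j=\mathbf 0$,

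$$\sum_{j\in J}\frac{v_j}{\gamma}\langle Af^{(j)},Ah^{(j)}\rangle=-\rho\eta\sum_{j\in J}\frac{v_j}{\gamma}\|Aw_j\|_2^2\le0.$$

This proves (2.8). Strictness is inherited from (2.9). □

## 3. The Recovery Threshold

### 3.1. Exact recovery

**Theorem 3.1.** *Let $s\ge2$, $k\ge2$ and $0<\delta<1$. The following are equivalent.*

(a) *For every matrix $A$ with $\delta_k\le\delta$, every $s$-sparse $\bar x$ is the unique solution of (1.3) with $b=A\bar x$.*

(b) *Either $k\le4s/3$ and $\delta<k/(4s-k)$, or $k>4s/3$ and*

$$\delta<d_s\quad\text{and}\quad\delta\le d_{s-1}.\tag{3.1}$$

The range $k\le4s/3$ follows from known results [3, 11, 13] and is included for completeness.

*Proof that (a) implies (b).* We use matrices with a one-dimensional kernel, as in [5, 3]. For $h\ne\mathbf 0$, let $r(h)=\sum_{i\le k}(h_i^*)^2/\|h\|_2^2$ and $d=r(h)/(2-r(h))$. Let $A_h=\sqrt{1+d}\,Q$, where the rows of $Q$ form an orthonormal basis of $h^\perp$. For a $k$-sparse unit vector $x$,

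$$\|A_hx\|_2^2=(1+d)\Big(1-\frac{\langle x,h\rangle^2}{\|h\|_2^2}\Big)$$

lies between $(1+d)(1-r(h))=1-d$ and $1+d$. So $A_hh=\mathbf 0$, and $A_h$ has $\delta_k\le d$.

Take $h=(\mathbf 1_s,\mathbf 1_N/g_s(N))$ with $N\ge s$, and $\bar x=(\mathbf 1_s,\mathbf 0)$. Then $R(\bar x-h)=R(\bar x)$, so recovery fails for $A_h$. If $k\le4s/3$, the choice $N=s$ gives $d=k/(4s-k)$. If $k>4s/3$, a minimizer $N$ in (2.2) gives $d=d_s$.

Finally, suppose $k>4s/3$ and $\delta>d_{s-1}$. Let $N$ attain $\rho_{s-1}$. Take $h=(\mathbf 1_{s-1},\beta\mathbf 1_N)$, with $\beta$ below $(s-1)/(N-1)$ but so close to it that $d\le\delta$. Let $\bar x=(\mathbf 1_{s-1},T,0,\dots,0)$. As $T\to\infty$,

$$R(\bar x)\to s-1,\qquad R(\bar x-h)\to(N-1)\beta<s-1.$$

So recovery fails for large $T$. □

*Proof that (b) implies (a).* Suppose that $R(\bar x+h)\le R(\bar x)$ for some $s$-sparse $\bar x$ and some nonzero $h\in\ker(A)$. Permuting the columns of $A$ and changing their signs does not affect $\delta_k$. We may therefore assume that the vector $(u,v)$ of Lemma 2.2 lies in $\ker(A)$.

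If $p=s$, then $v_1\le1$, and (2.4) gives $\|v\|_1\le L_s+\nu_s=s=\|u\|_1$. If $p=s-1$, then $\sum_{i\ge2}v_i\le s-1<\|u\|_1$. In either case (2.1) fails, and

$$\Phi(t)\le p+(s-p)t\qquad(t\ge0).\tag{3.2}$$

For $k\le4s/3$, the failure of (2.1) contradicts the sufficiency of (1.2) for BP.

Let $k>4s/3$, so that $k\ge3$ and $q\ge1$. If $p=s$, replace $\delta$ by $d_s$. Then $\delta_k<\delta$ and $\|u\|_2^2\ge p$. If $p=s-1$, keep $\delta$ and note that $\|u\|_2^2>p$. In both cases $\rho=2\delta/(1+\delta)$ satisfies

$$\rho\le\rho_p,\qquad\rho\le\frac k{2s},\tag{3.3}$$

and every function $\Psi$ in Proposition 2.1 has $\max\Psi>(1-\rho)p$. We shall reach a contradiction by finding one such function with

$$\Psi(t)\le(1-\rho)p\qquad\text{for all }t\ge0.\tag{3.4}$$

For $j\ge s$, consider the polynomial

$$H_j(t)=\rho t(L_j+\nu_jt)-qt^2-(1-\rho)p.$$

For $N\in\{j,j+1\}$ we have $L_j+\nu_j\beta_N=N\beta_N$. Hence, by (3.3),

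$$H_j(\beta_N)=\rho(p+N\beta_N^2)-(p+q\beta_N^2)\le0.\tag{3.5}$$

**Case 1: $H_j\le0$ on $[\beta_{j+1},\beta_j]$ for every $j\ge s$.** Use the function $\Psi$ of Proposition 2.1(a). The intervals cover $(0,1]$, so (2.4) gives (3.4) for $t\le1$. For $t\ge1$, (3.2) gives

$$\Psi(t)\le\rho pt-\big(q-\rho(s-p)\big)t^2.$$

The derivative of the right side is at most $\rho s-2(k-s)\le k/2-2(k-s)<0$. Its value at $t=1$ is $\rho s-q$, which is at most $(1-\rho)p$ by (3.5) with $N=s$. So (3.4) holds.

**Case 2: some $H_j$ is positive somewhere in $(\beta_{j+1},\beta_j)$.** Fix this $j$, and drop it from the notation $H_j,L_j,\nu_j$. Put $\kappa=j-\nu>3/4$ and $\beta=\beta_{j+1}$, so that

$$\beta=\frac L{\kappa+1},\qquad\beta_j=\frac L\kappa.$$

By (3.5), $H(t)=\mu(t_2-t)(t-t_1)$ with $\mu>0$ and $\beta\le t_1<t_2\le\beta_j$. Comparing coefficients gives

$$\mu(t_1+t_2)=\rho L,\qquad\mu t_1t_2=(1-\rho)p.\tag{3.6}$$

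*A lower bound on $\delta$.* We first check that $j\beta_j^2\le p$.

- If $p=s$, then $j\beta_j^2=s(\sqrt s-1)^2/(\sqrt j-1)^2\le s$.
- If $p=s-1$ and $j>s$, then $j\beta_j^2=p^2j/(j-1)^2\le p$, because $p\le j-2$.
- The case $p=s-1$, $j=s$ cannot occur. Indeed, (3.3) would give $-H(1)=k-\rho(2s-1)\ge\rho$. But $t_1,t_2\in[1-1/s,1]$ and (3.6) would give $\mu\le\rho s/2$, whence $-H(1)\le\mu/s^2<\rho$.

Using (3.6) and $\nu\ge1$, we now obtain

$$\frac\delta{1-\delta}=\frac\rho{2(1-\rho)}=\frac p{2L}\Big(\frac1{t_1}+\frac1{t_2}\Big)\ge\frac p{\kappa\beta_j^2}\ge\frac j\kappa\ge\frac{\kappa+1}\kappa.$$

Since $2\kappa^2>1$, it follows that

$$\delta\ge\frac{\kappa+1}{2\kappa+1}\ge\frac1{2\kappa}.\tag{3.7}$$

*Choice of $J$.* Applying (2.4) at $t=v_{j+1}$ gives $(j+1)v_{j+1}\le L+\nu v_{j+1}$, that is, $v_{j+1}\le\beta$. Let $J$ be the longest run $j+1,j+2,\dots$ of indices of $v$ whose entries have sum $\gamma\le\beta$. If the run stops early, the next entry is at most $v_{j+1}\le\gamma$. Thus

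$$\gamma>\beta/2\qquad\text{or}\qquad\gamma=\sum_{i>j}v_i.\tag{3.8}$$

For this $J$, the function of Proposition 2.1(b) satisfies

$$\Psi(t)-(1-\rho)p=H(t)-\rho t\Delta-\rho\delta\gamma(t-\gamma)_+,\qquad\Delta:=L+\nu t-\Phi_1(t)\ge0.$$

So (3.4) is clear unless $t_1<t<t_2$. Fix such a $t$, and note that $t>\beta\ge\gamma$. Define

$$K=\frac{H(t)}\rho=\frac{L(t_2-t)(t-t_1)}{t_1+t_2},\qquad G(x)=\delta x(t-x).$$

It remains to prove

$$t\Delta+G(\gamma)\ge K.\tag{3.9}$$

*Three values of $G$.* By (3.7),

$$L\,\frac{t_2-t_1}{t_2+t_1}\le L\,\frac{\beta_j-\beta}{\beta_j+\beta}=\frac L{2\kappa+1}\le\delta\beta.$$

Hence $K\le\delta\beta W$, where $W=(t_2-t)(t-t_1)/(t_2-t_1)$. We have $W\le t-\beta$, and also $W\le(\beta_j-\beta)/4=\beta/(4\kappa)\le\beta/2$. The first bound gives $K\le G(\beta)$. The average of the two bounds gives $K\le G(\beta/2)$.

Next put $\gamma_0=L-\kappa t\in(0,\beta)$. Then $\gamma_0=\kappa(\beta_j-t)$ and $t-\gamma_0=(\kappa+1)(t-\beta)$. By (3.7) and $L/(t_1+t_2)\le(\kappa+1)/2$,

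$$G(\gamma_0)=\delta\kappa(\kappa+1)(\beta_j-t)(t-\beta)\ge\frac{\kappa+1}2(t_2-t)(t-t_1)\ge K.$$

*Conclusion.* Since $G$ is concave, $G\ge K$ on $[\min\{\gamma_0,\beta/2\},\beta]$. If $\gamma$ lies in this interval, (3.9) follows. Otherwise $\gamma<\gamma_0$, and the second alternative in (3.8) holds. Then $\Phi_1(t)\le jt+\gamma$, so $\Delta\ge\gamma_0-\gamma$. As $G'\le t$ on $[0,\infty)$,

$$t\Delta+G(\gamma)\ge t(\gamma_0-\gamma)+G(\gamma)\ge G(\gamma_0)\ge K.$$

This proves (3.9), and hence (3.4). □

### 3.2. Stable recovery

Stability is proved in [12, Theorem 2.2] for sparse signals under (1.4). We obtain it for all signals and all $\delta_k<\delta^*$. The idea of deducing robustness from exact recovery for nearby matrices appears in [10].

**Theorem 3.2.** *Let $s,k\ge2$ and $\delta_k<\delta^*$. Let $\bar x\in\mathbb R^n$ satisfy $\|A\bar x-b\|_2\le\tau$, and put $\sigma=\sum_{i>s}\bar x_i^*$. Suppose that $\|A\hat x-b\|_2\le\tau$ and $R(\hat x)\le R(\bar x)$, as holds for any minimizer of $R$ under this constraint. Then*

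$$\|\hat x-\bar x\|_2\le\frac4{\delta^*-\delta_k}\Big(\tau+\frac{2\sqrt{\lceil s/k\rceil}}{\sqrt s-1}\,\sigma\Big).$$

*Proof.* We first show that if $x'$ is $s$-sparse and $R(x'+h')\le R(x')$, then

$$\|Ah'\|_2\ge\tfrac12(\delta^*-\delta_k)\|h'\|_2.\tag{3.10}$$

Assume $h'\neq\mathbf 0$. Put $\varepsilon=\|Ah'\|_2/\|h'\|_2$ and $A'=A-Ah'h'^T/\|h'\|_2^2$. For $k$-sparse unit vectors $x$,

$$\sqrt{1-\delta_k}-\varepsilon\le\|A'x\|_2\le\sqrt{1+\delta_k}+\varepsilon.$$

Since $A'h'=\mathbf 0$, Theorem 3.1 shows that no multiple of $A'$ has restricted isometry constant of order $k$ below $\delta^*$. Therefore

$$\big(\sqrt{1-\delta_k}-\varepsilon\big)\sqrt{1+\delta^*}\le\big(\sqrt{1+\delta_k}+\varepsilon\big)\sqrt{1-\delta^*}.$$

This implies $2\varepsilon\ge X-Y$, where $X=\sqrt{(1-\delta_k)(1+\delta^*)}$ and $Y=\sqrt{(1+\delta_k)(1-\delta^*)}$. As $X^2-Y^2=2(\delta^*-\delta_k)$ and $X+Y\le2$, we get (3.10).

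Now let $h=\hat x-\bar x$, so that $\|Ah\|_2\le2\tau$. Let $S$ index the $s$ largest entries of $\bar x$ in modulus. Choose $w$ supported on $S$, with $|w_i|=2\sigma/(s-\sqrt s)$ and $w_i\bar x_i\ge0$ there. Then $R(w)=2\sigma$ and $\|w\|_2=2\sigma/(\sqrt s-1)$. By Lemma 2.1(a) and (b),

$$R(\bar x_S+h)\le R(\hat x)+\sigma\le R(\bar x_S)+2\sigma\le R(\bar x_S+w).$$

Apply (3.10) with $x'=\bar x_S+w$ and $h'=h-w$. Splitting $w$ into $\lceil s/k\rceil$ disjoint $k$-sparse pieces shows that $\|Aw\|_2\le\sqrt{2\lceil s/k\rceil}\,\|w\|_2$. Hence

$$\|h\|_2\le\|w\|_2+\frac2{\delta^*-\delta_k}\Big(2\tau+\sqrt{2\lceil s/k\rceil}\,\|w\|_2\Big).$$

The result follows because $\delta^*-\delta_k<1$ and $1+2\sqrt2<4$. □

### 3.3. Evaluation of the threshold

**Proposition 3.1.** *Let $k>4s/3$, and put*

$$\hat\delta=\frac{\sqrt{1+(k-2)(k-s+1)}-1}{k-2}.$$

(a) *We have $\delta^*>\sqrt{1-s/k}$.*

(b) *If $k\ge2s$, then $d_{s-1}<d_s$, so the optimal condition is (1.5). Moreover, $\hat\delta\le\delta^*\le\hat\delta+1/(8k^2)$.*

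*Proof.* By (2.2), the number $\rho=\rho_p$ satisfies

$$(1-\rho)p=\max_{N\ge s}\,(\rho N-k+p)/g_p(N)^2.\tag{3.11}$$

We use the relation $4(1-\rho_p)/\rho_p^2=(1-d_p^2)/d_p^2$ and the identity

$$\frac{\rho X-\mu}{X^2}=\frac{\rho^2}{4\mu}\Big[1-\Big(1-\frac{2\mu}{\rho X}\Big)^2\Big]\qquad(X,\mu>0).\tag{3.12}$$

(a) First let $\rho=\rho_s$, attained at $N$. If $N>s$, then $g_s(N)>N/s$, so (3.11) and (3.12) give $1-\rho<s\rho^2/(4(k-s))$. This means $d_s^2>1-s/k$. If $N=s$, then $d_s=k/(4s-k)$, and the same conclusion follows from

$$k^3-(k-s)(4s-k)^2=s(3k-4s)^2>0.$$

From now on let $\rho=\rho_{s-1}$, $d=d_{s-1}$ and $\mu=k-s+1-\rho$. With $X=N-1$, (3.11) and (3.12) give

$$1-\rho=\frac{(s-1)\rho^2}{4\mu}(1-\varepsilon^2),\qquad\varepsilon=\min_{X\in\mathbb Z,\ X\ge s-1}\Big|1-\frac{2\mu}{\rho X}\Big|.\tag{3.13}$$

In terms of $d$, this reads

$$(k-2)d^2+2d-(k-s+1)=(s-1)d^2\varepsilon^2.\tag{3.14}$$

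The positive root of the left side is $\hat\delta$, so $d\ge\hat\delta$. Finally, $k\hat\delta^2=k-s+1-2\hat\delta(1-\hat\delta)\ge k-s+\frac12$.

(b) Now $2\mu/\rho\ge2(k-s)\ge k$. Choosing the nearest integer $X$ shows that $\varepsilon\le1/(2k)$. The left side of (3.14) equals $(d-\hat\delta)\big((k-2)(d+\hat\delta)+2\big)\ge k(d-\hat\delta)$. Hence $d-\hat\delta\le(s-1)/(4k^3)\le1/(8k^2)$.

It remains to show that $\rho_s>\rho$. The tangent to $g_s$ at $s$ gives $g_s(N)\ge(N-\nu)/(s-\nu)$, where $\nu=s/(2\sqrt s-1)\in(1.09,s)$. Since $\mu\ge s$,

$$\mu':=k-s-\rho\nu\ge\mu-\nu\ge\mu(s-\nu)/s>0.$$

For $N\ge s$ with $\rho N>k-s$, apply (3.12) with $X=N-\nu$ and with $\mu'$ in place of $\mu$. This yields

$$\frac{\rho N-k+s}{g_s(N)^2}\le\frac{\rho^2(s-\nu)^2}{4\mu'}\le\frac{\rho^2s(s-\nu)}{4\mu}<(1-\rho)s.$$

The last step uses (3.13) and $(s-1)\varepsilon^2\le1/64<\nu-1$. For the other $N\ge s$, the left side is nonpositive. Thus every quotient defining $\rho_s$ exceeds $\rho$. □

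Table 1 lists some values. It shows that both families in (2.2) are needed.

| $(k,s)$ | bound (1.2) | optimal condition for (1.3) | extremal $(p,N)$ |
|---|---|---|---|
| $(3,2)$ | 0.5774 | $\delta_3<3/5$ | $(2,2)$ |
| $(4,2)$ | 0.7071 | $\delta_4\le14/17\approx0.8235$ | $(1,6)$ |
| $(5,3)$ | 0.6325 | $\delta_5<(6+\sqrt3)/11\approx0.7029$ | $(3,4)$ |
| $(6,3)$ | 0.7071 | $\delta_6\le57/73\approx0.7808$ | $(2,8)$ |
| $(32,8)$ | 0.8660 | $\delta_{32}\le1388/1577\approx0.8802$ | $(7,52)$ |

Table 1: Exact thresholds. For $s=8$, condition (1.4) requires $\delta_{32}<0.036$.

**Remark 3.1.** At order $k=2s$, Proposition 3.1 gives the simple sufficient condition

$$\delta_{2s}\le\frac{\sqrt{2s^2-1}-1}{2s-2}.$$

It also shows that the exact threshold is $\frac1{\sqrt2}+\frac{\sqrt2-1}{2s}+O(s^{-2})$.

**Remark 3.2.** For every $k>4s/3$, BP fails for some matrix with $\delta_k<\delta^*$. To see this, let $(p,N)$ attain $\delta^*$, and put $h=(\mathbf 1_p,\beta_N\mathbf 1_N)$. Unless $p=N=s$, the $s$ largest entries carry more than half of $\|h\|_1$. Appending a small nonzero entry preserves this and strictly lowers $r(h)$. If $p=N=s$, use $h=(\mathbf 1_s,\frac s{s+1}\mathbf 1_{s+1})$ instead. Then $r(h)<k/(2s)$, because $s(s+1)<(k-s)(3s+1)$. In both cases $A_h$ violates (2.1) and has $\delta_k<\delta^*$.

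## 4. Concluding Remarks

We have characterized, for every order and every sparsity, the bounds on $\delta_k$ that guarantee exact recovery by ℓ_{1-2} minimization. Recovery is stable throughout the range below the threshold. For $k\ge2s$, the obstruction is a signal with one dominant entry, and the gain over (1.2) is of order $1/k$. At these orders, no worst-case theorem in terms of $\delta_k$ alone can show a larger advantage.

Our results concern global minimizers and, more generally, feasible points whose objective value does not exceed that of the signal. We have not shown that the difference of convex functions algorithm of [12] finds such a point throughout the range $\delta_k<\delta^*$.

## Appendix: Proof of Lemma 2.1

(a) Both norms depend only on $x^*$. On the nonnegative orthant, away from the origin, $\partial_iR(x)=1-x_i/\|x\|_2\in[0,1]$. Changing one modulus at a time, and using continuity at the origin, gives monotonicity and the Lipschitz bound.

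(b) Under the sign condition, $\|x+y\|_1=\|x\|_1+\|y\|_1$, while $\|x+y\|_2\le\|x\|_2+\|y\|_2$.

(c) Write $v=\sum_N(v_N-v_{N+1})(\mathbf 1_N,\mathbf 0)$. Then apply (b) and the positive homogeneity of $R$. □

## References

[1] A. A. Ageev and M. I. Sviridenko, *Pipage rounding: a new method of constructing algorithms with proven performance guarantee*, J. Comb. Optim., 8 (2004), pp. 307–328.

[2] N. Bi and W.-S. Tang, *A necessary and sufficient condition for sparse vector recovery via ℓ1−ℓ2 minimization*, Appl. Comput. Harmon. Anal., 56 (2022), pp. 337–350.

[3] T. T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inform. Theory, 60 (2014), pp. 122–132.

[4] E. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory, 51 (2005), pp. 4203–4215.

[5] M. E. Davies and R. Gribonval, *Restricted isometry constants where ℓp sparse recovery can fail for 0 < p ≤ 1*, IEEE Trans. Inform. Theory, 55 (2009), pp. 2203–2214.

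[6] E. Esser, Y. Lou, and J. Xin, *A method for finding structured sparse solutions to nonnegative least squares problems with applications*, SIAM J. Imaging Sci., 6 (2013), pp. 2010–2046.

[7] H. Ge, W. Chen, and M. K. Ng, *New restricted isometry property analysis for ℓ1−ℓ2 minimization methods*, SIAM J. Imaging Sci., 14 (2021), pp. 530–557.

[8] H. Ge and P. Li, *The Dantzig selector: recovery of signal via ℓ1−αℓ2 minimization*, arXiv:2105.14229, 2021.

[9] Y. Hu, H. Wang, and X. Yang, *ℓ_{1-2} regularization for sparse optimization: consistency and global convergence*, arXiv:2603.02682, 2026.

[10] J. Liu, J. Jin, and Y. Gu, *Robustness of sparse recovery via F-minimization: a topological viewpoint*, IEEE Trans. Inform. Theory, 61 (2015), pp. 3996–4014.

[11] H. Tran and C. Webster, *A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations*, Results Appl. Math., 3 (2019), 100011.

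[12] P. Yin, Y. Lou, Q. He, and J. Xin, *Minimization of ℓ_{1-2} for compressed sensing*, SIAM J. Sci. Comput., 37 (2015), pp. A536–A563.

[13] R. Zhang and S. Li, *A proof of conjecture on restricted isometry property constants δ_{tk} (0 < t < 4/3)*, IEEE Trans. Inform. Theory, 64 (2018), pp. 1699–1705.

[14] R. Y. Zhang, *Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO*, arXiv:2608.29018, 2026.
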